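\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\numberwithin{equation}{section}

\title[Exact observability for quadratic Hamiltonians]{Exact observability for time dependent quadratic Hamiltonians with positive kinetic energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Schr\"odinger equations on $\R^d$ whose Hamiltonian is a real quadratic form with bounded measurable time dependent coefficients and a uniformly positive kinetic part. The observation set is a possibly moving union of balls of a fixed radius. For every finite nonatomic measure in time, we prove that all $L^2$ data are observable if and only if the classical trajectories spend a uniformly positive time within a bounded distance of the set. Finitely many instants also suffice, provided each trajectory is near the set at $J$ of them, where $J$ does not depend on the position of the instants. For isotropic oscillators we give an explicit sufficient condition. It yields a number of instants whose dependence on the radius is optimal up to a logarithm. Our results contain, as a special case, the exterior domain estimates of Waters without their error term and without their restrictions on the data and the time.
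\end{abstract}

\maketitle

\textbf{MSC classes:} 93B07, 35Q41, 81S30, 30H20

\section{Introduction}
On a bounded domain, the Schr\"odinger equation is observable from open sets which satisfy the Geometric Control Condition \cite{lebeau}, and in special geometries from much smaller sets \cite{jaffard}. In $\R^d$ the set must also catch mass located arbitrarily far away, and the answer depends on the growth of the potential. Waters \cite{waters} considered the time dependent oscillators
\begin{align}\label{osc}
i\partial_tu=\left(-\kappa_1(t)\Delta+\kappa_2(t)|x|^2\right)u,\qquad u(0)=u_0,
\end{align}
observed from $\omega=\R^d\setminus\overline\Omega$ with $\Omega$ bounded. Theorems 3 and 4 of \cite{waters} give
\begin{align}\label{approx}
\|u_0\|_{L^2(\R^d)}-\eta\leq C_T\left(\|u\|_{L^2((0,T)\times\omega)}+T\eta\right)
\end{align}
for $T$ smaller than the first focal time. The datum must lie within $\eta$ of a positive combination of Gaussians, whose centres are either very close together or far from $\Omega$.

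Inequalities for all $L^2$ data have mainly been studied for time independent operators. In dimension one the observable measurable sets are known for the free equation and the harmonic oscillator \cite{HWW,MPS}; see \cite{ywang} for recent work on other power potentials. In higher dimensions the free equation is observable from periodic open sets \cite{taufer}, and from uniformly continuous weights satisfying the comb condition of Green and Kleinhenz \cite{GK}. The result closest to ours is Theorem 1.3 of Prouff \cite{prouff}, for time independent confining potentials of at most quadratic growth. If high energy trajectories spend a uniformly positive time in $\omega$, then a sufficiently large neighbourhood of $\omega$ is observable, and there is a converse with a similar thickening. Time sets of positive Lebesgue measure are treated on compact manifolds by Burq and Zhu \cite{BZ}. Observability at two instants is known when the complement of $\omega$ is small, either of finite measure \cite{WWZ} or thin at scales which shrink at infinity \cite{LBY}; see \cite{DF} for related estimates with potentials and for metaplectic operators.

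We prove the exact inequality
\begin{align}\label{obs}
\|u_0\|^2_{L^2(\R^d)}\leq C\int_{[0,T]}\|u(t)\|^2_{L^2(\omega(t))}\,d\mu(t)
\end{align}
for all $u_0\in L^2(\R^d)$, in a setting which extends these results in three directions. First, the Hamiltonian may be anisotropic and magnetic, with coefficients that are only bounded and measurable in time, as long as its kinetic part is uniformly positive. Second, $\omega(t)$ is a union of balls of an arbitrarily small fixed radius, which is not thickened and need be neither periodic nor relatively dense. Third, $\mu$ may be singular, and even finitely supported. We ask that every classical trajectory come within a bounded distance of $\omega(t)$ often enough. When $\mu$ has no atoms this condition is necessary and sufficient.

As in \cite{waters}, the proof uses Gaussian wavepackets, but we do not approximate the datum by them. A gap in the support of $u(t)$ makes a Gaussian coefficient of $u$ decay exponentially as a complex time parameter approaches $t$. The gains from different instants multiply, however close the instants are. By duality, a single Gaussian is therefore approximately controllable from finitely many small balls. Translating this statement through phase space and using Moyal's identity gives \eqref{obs}.

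Several ingredients have precedents. Holomorphy in time is used for uniqueness in \cite{BZ}. Our use of the Phragm\'en--Lindel\"of theorem to extend Gaussian bounds to complex time follows Coulhon and Sikora \cite{CS}. Subharmonicity of the Bargmann transform is a standard tool for sampling in Fock spaces \cite{OC}, and necessary conditions are commonly obtained by testing on wavepackets \cite{HWW,prouff}. Since our coefficients are rough, the general evolution has no continuation to complex time. We replace it by a complex line of Gaussians which passes close to the evolution at a lacunary family of instants.

\section{Background and Main Theorems}
\subsection{Time dependent quadratic operators}
Fix $d\geq1$, $T>0$ and $K\geq1$, and write $D=-i\nabla$. Let $A,M,V$ be measurable functions on $[0,T]$ with values in the real $d\times d$ matrices. We assume throughout that $A$ and $V$ are symmetric and that
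\begin{align}\label{K}
K^{-1}I\leq A(t)\leq KI,\qquad \|M(t)\|\leq K,\qquad\|V(t)\|\leq K.
\end{align}
The equation is
\begin{align}\label{eq}
i\partial_tu=L(t)u,\qquad L=\tfrac12AD\cdot D+\tfrac12(Mx\cdot D+D\cdot Mx)+\tfrac12Vx\cdot x .
\end{align}
It includes \eqref{osc}, with $A=2\kappa_1I$, $M=0$ and $V=2\kappa_2I$. Its unitary propagator $U(t,s)$ is constructed in Section \ref{secprop}. Let $\Phi(t,s)$ be the linear symplectic flow of
\[
\dot x=A\xi+Mx,\qquad\dot\xi=-M^{T}\xi-Vx .
\]
We set $U(t)=U(t,0)$, $\Phi(t)=\Phi(t,0)$ and $u(t)=U(t)u_0$. For $z\in\R^{2d}$, the position component of $\Phi(t)z$ is denoted by $X_t(z)$.

The norm of $L^2(\R^d)$ is written $\|\cdot\|$, and $\langle f_1,f_2\rangle=\int f_1\overline{f_2}$. Balls $B(x,r)$ are open. The Gaussian wavepackets are the functions $W(z)g$, where
\[
g(x)=\pi^{-d/4}e^{-|x|^2/2},\qquad W(z)f(x)=e^{ip\cdot(x-q/2)}f(x-q),\qquad z=(q,p).
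\]

\subsection{Statement of the Main Theorems}
\begin{defn}\label{sets}
Let $r>0$, and let $\Gamma\subset[0,T]\times\R^d$ be a closed set of centres, with sections $\Gamma_t$. The observation set, and the set of times at which a trajectory is within distance $R$ of a centre, are
\[
\omega(t)=\bigcup_{x\in\Gamma_t}B(x,r),\qquad I_R(z)=\{t\in[0,T]:\dist(X_t(z),\Gamma_t)\leq R\}.
\]
\end{defn}
The function $(t,x)\mapsto\dist(x,\Gamma_t)$ is lower semicontinuous, so these sets are jointly Borel. Every time independent union of balls of radius $r$ is of this form.

\begin{thm}\label{main}
For all $r,R>0$ there is an integer $J=J(d,K,T,r,R)\geq1$ with the following property. Let $L$ satisfy \eqref{K}, let $\omega(t)$ be as in Definition \ref{sets}, and let $\mu$ be a finite Borel measure on $[0,T]$. Assume that for some $\gamma>0$
\begin{align}\label{cond}
\mu\big(I_R(z)\setminus\Sigma\big)\geq\gamma\qquad\text{for all }z\in\R^{2d}\text{ and all sets }\Sigma\text{ with }\#\Sigma<J .
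\end{align}
Then \eqref{obs} holds for all $u_0\in L^2(\R^d)$. The constant $C$ depends on $L,T,\mu,r,R,\gamma$, but not otherwise on $\Gamma$.
\end{thm}

For measures without atoms, such as Lebesgue measure or a Cantor measure, this gives a characterization.

\begin{thm}\label{iff}
Let $L$ satisfy \eqref{K}, let $\omega(t)$ be as in Definition \ref{sets}, and let $\mu$ be a finite nonatomic Borel measure on $[0,T]$. The following are equivalent.
\begin{enumerate}
\item[(i)] Inequality \eqref{obs} holds, with some $C$, for all $u_0\in L^2(\R^d)$.
\item[(ii)] Inequality \eqref{obs} holds, with some $C$, for all wavepackets $u_0=W(z)g$.
\item[(iii)] There is $R>0$ such that $\inf_{z\in\R^{2d}}\mu(I_R(z))>0$.
\end{enumerate}
\end{thm}

For counting measures it gives observability at finitely many instants.

\begin{cor}\label{snapcor}
Let $L$ and $J$ be as in Theorem \ref{main}. Let $t_1,\dots,t_N\in[0,T]$ be distinct and let $\omega_1,\dots,\omega_N\subset\R^d$ be measurable. Suppose that for every $z$ there are at least $J$ indices $j$ for which $\omega_j$ contains a ball of radius $r$ centred within distance $R$ of $X_{t_j}(z)$. Then there is $C>0$ such that
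\begin{align}\label{snap}
\|u_0\|^2\leq C\sum_{j=1}^N\|u(t_j)\|^2_{L^2(\omega_j)}\qquad\text{for all }u_0\in L^2(\R^d).
\end{align}
\end{cor}

Thus a set which contains a ball of radius $r$ inside every ball of radius $R$ is observable at \emph{any} $J$ distinct instants of $[0,T]$. No separation or nonresonance condition is needed, although $C$ depends on the instants.

For the oscillators \eqref{osc} we can count the instants. Here $X_t(q,p)=\alpha(t)q+\beta(t)p$ with scalar $\alpha$ and $\beta$. Since $\alpha\dot\beta-\dot\alpha\beta=2\kappa_1$, we may write
\begin{align}\label{polar}
\alpha+i\beta=\rho e^{i\varphi},\qquad\rho>0,\qquad\varphi(0)=0,\qquad\dot\varphi=2\kappa_1\rho^{-2}.
\end{align}
Let $\nu_d$ be the standard normal distribution on $\R^d$, and let $g_\delta=\mathbf 1_{B(0,\delta)}g$.

\begin{thm}\label{explicit}
Consider \eqref{osc} under assumption \eqref{K}. Let $t_1,\dots,t_N\in[0,T]$ be such that the angles $\varphi(t_j)$ are distinct modulo $\pi$, and let $\omega_j\subsetneq\R^d$ be open. For $\delta>0$ put
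\[
\rho_j=\rho(t_j),\qquad\ell_j(x)=\big(\rho_j^{-1}\dist(x,\R^d\setminus\omega_j)-\delta\big)_+ .
\]
Then \eqref{snap} holds provided that, for some $\delta,\sigma>0$,
\begin{align}\label{crit}
\inf_{z\in\R^{2d}}\sum_{j=1}^N\int_{\R^d}\ell_j\big(X_{t_j}(z)+\sigma\rho_jy\big)^2\,d\nu_d(y)>d\sigma^2-\log\|g_\delta\|^2 .
\end{align}
\end{thm}

\begin{cor}\label{count}
Consider \eqref{osc} under assumption \eqref{K}. Let $0<r\leq1$ and let $\omega$ be open. Suppose that the points $x$ with $B(x,r)\subset\omega$ fill a proportion at least $\vartheta>0$ of every ball of radius $R$. Then \eqref{snap} holds with $\omega_j=\omega$ for any
\[
N\geq C(d,K,T)\,\frac{R^2+\log(2/r)}{\vartheta r^2}
\]
distinct instants in $[0,T]$.
\end{cor}

Section \ref{apps} shows that the power $r^{-2}$ cannot be lowered. It also shows that, for $d=1$ and $\sigma=1$, the threshold in \eqref{crit} is optimal up to an additive constant as $\delta\to0$.

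\section{Construction of the Propagator for General Coefficients}\label{secprop}
The material in this section is standard, see \cite{folland}. Let $\cN=\frac12(-\Delta+|x|^2-d)$. For $k\in\Z$, let $\cH^k$ be the Hilbert space of tempered distributions with finite norm $\|f\|_k=\|(1+\cN)^kf\|$. For $k\geq0$ this norm is equivalent to $\sum_{|\alpha+\beta|\leq2k}\|x^\alpha D^\beta f\|$. The space $\cH^{-k}$ is dual to $\cH^k$, the embedding $\cH^k\subset\cH^{k-1}$ is compact, and $\cN g=0$.

For a complex symmetric matrix $Z$ with $\Im Z\geq0$, let $E(Z)$ be the Fourier multiplier with symbol $e^{\frac i2Z\xi\cdot\xi}$. The next formula is a matrix version of the lens transform, cf.\ \cite{carles}.

\begin{lem}\label{lens}
Write $\Phi(t,s)=\left(\begin{smallmatrix}a&b\\a_1&b_1\end{smallmatrix}\right)$. There are $T_0,C_0>0$, depending only on $K$, such that the following holds for $0<|t-s|\leq T_0$. We have $\|a-I\|\leq C_0|t-s|\leq\frac12$, the matrices $P=a_1a^{-1}$ and $S=a^{-1}b$ are symmetric, and
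\begin{align}\label{lensf}
U(t,s)f(x)=(\det a)^{-1/2}e^{\frac i2Px\cdot x}\big(E(-S)f\big)(a^{-1}x).
\end{align}
Moreover $S/(t-s)$ belongs to the compact set $\mathcal Q=\{Q=Q^T:(4K)^{-1}I\leq Q\leq4KI\}$.
\end{lem}
\begin{proof}
The bound on $a$ follows from Gronwall's inequality. Since $\Phi$ is symplectic, $P$ and $S$ are symmetric and $b_1-a_1a^{-1}b=a^{-T}$. The equations of the flow then give, for almost every $t$,
\[
\dot aa^{-1}=AP+M,\qquad-\dot P=PAP+PM+M^TP+V,\qquad\dot S=a^{-1}Aa^{-T}.
\]
Integrating the last identity proves the claim on $S$. Substituting all three shows that, for Schwartz $f$, the right side of \eqref{lensf} solves \eqref{eq} for almost every $t$. It is Lipschitz in $t$ with values in the Schwartz space, and such solutions are unique because $L(t)$ is symmetric.
\end{proof}

Composing finitely many operators \eqref{lensf} gives a strongly continuous unitary propagator on $[0,T]$. Checking the three factors in \eqref{lensf} separately, we find
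\begin{align}\label{cov}
U(t,s)W(z)=W(\Phi(t,s)z)U(t,s).
\end{align}
Hence $U(t,s)$ conjugates the $x_j$ and $D_j$ to linear combinations of them with bounded coefficients. It is therefore bounded on $\cH^k$ for $k\geq0$, and by duality for all $k\in\Z$, with a bound depending only on $d,k,K,T$.

We normalize $dz$ to be $(2\pi)^{-d}$ times Lebesgue measure on $\R^{2d}$. It is preserved by $\Phi(t)$. Moyal's identity and its consequence for a Hilbert--Schmidt operator $\Lambda$ on $L^2(\R^d)$, with values in any Hilbert space, read
\begin{align}\label{moyal}
\int|\langle f,W(z)\phi\rangle|^2\,dz=\|f\|^2\|\phi\|^2,\qquad\int\|\Lambda W(z)^*f\|^2\,dz=\|\Lambda\|_{HS}^2\|f\|^2 .
\end{align}

\begin{lem}\label{complex}
If $\Im Z\geq0$, then $\|E(Z)f\|_d\leq C(1+\|Z\|)^{2d}\|f\|_d$. Furthermore, let $\chi,\psi\in C_c^\infty(\R^d)$ with $\psi=1$ near the support of $\chi$. There are $C,c>0$, depending on $\chi,\psi,d,K$, such that
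\[
\|(1-\psi)E(Z)\chi\|_d\leq Ce^{-c/h}\qquad\text{if}\quad0<h\leq1,\quad\|Z\|\leq8Kh,\quad\Im Z\geq\frac h{8K}I .
\]
\end{lem}
\begin{proof}
The first bound is the Leibniz rule on the Fourier side, as the symbol has modulus at most one. For the second, $E(Z)$ is convolution with $(2\pi)^{-d/2}\det(-iZ)^{-1/2}e^{-\frac i2Z^{-1}x\cdot x}$. The matrix $Z/h$ ranges over a compact set on which $\Re(i(Z/h)^{-1})$ is positive definite. So the kernel is bounded by $Ch^{-d/2}e^{-c|x|^2/h}$. Let the derivatives of the convolution fall on $\chi$, and use that the supports of $\chi$ and $1-\psi$ are at positive distance.
\end{proof}

\section{Gaussian Coefficients of Solutions with Gaps}
The goal of this section is the following estimate.

\begin{prop}\label{key}
For all $r,R>0$ there is $J=J(d,K,T,r,R)$ with the following property. Let $L$ satisfy \eqref{K}, let $t_1,\dots,t_J\in[0,T]$ be distinct, and let $|y_j|\leq R$. If $f\in L^2(\R^d)$ and $U(t_j)f=0$ on $B(y_j,r)$ for every $j$, then
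\[
|\langle f,g\rangle|\leq\tfrac14\|f\|_{-d}.
\]
\end{prop}

We first select well placed instants, and then show that their contributions add up.

\begin{lem}\label{lacunary}
A finite set of at least $2\cdot4^m$ real numbers contains points $s,t_1,\dots,t_m$ with $t_j\neq s$ for all $j$ and $|t_{j+1}-s|\leq\frac12|t_j-s|$ for $j<m$.
\end{lem}
\begin{proof}
Call the set $\Sigma_1$. Given $\Sigma_j$, cut its convex hull into four equal closed intervals, and let $\Sigma_{j+1}$ be the part of $\Sigma_j$ in a most populated one. One extreme point $t_j$ of $\Sigma_j$ is at distance at least $\frac12\diam\Sigma_j>0$ from $\Sigma_{j+1}$. Choose $s\in\Sigma_{m+1}$. Then $|t_{j+1}-s|\leq\frac14\diam\Sigma_j\leq\frac12|t_j-s|$.
\end{proof}

\begin{lem}\label{green}
Let $m\geq4$, and let $\tau_1,\dots,\tau_m$ be real numbers with $0<|\tau_j|\leq\frac12$ and $|\tau_{j+1}|\leq\frac12|\tau_j|$. Put $h_j=|\tau_j|/\sqrt m$, and let $\mathbb D_j$ be the closed disc with centre $w_j=\tau_j+ih_j$ and radius $h_j/2$. Let $c>0$, and let $\theta$ be holomorphic in the upper half plane, with $|\theta|\leq1$ everywhere and $|\theta|\leq e^{-c/h_j}$ on each $\mathbb D_j$. Then $|\theta(i)|\leq e^{-cm/50}$.
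\end{lem}
\begin{proof}
Consider the Green functions and their weighted sum
\[
G_j(\zeta)=\log\left|\frac{\zeta-\overline{w_j}}{\zeta-w_j}\right|=\frac12\log\left(1+\frac{4h_j\Im\zeta}{|\zeta-w_j|^2}\right),\qquad G=\sum_{j=1}^m\frac{G_j}{h_j}.
\]
Let $\zeta\in\partial\mathbb D_k$. Then $\Im\zeta\leq\frac32h_k$, so $G_k(\zeta)\leq\log5<2$. For $j\neq k$ we have $|\zeta-w_j|\geq|\tau_k-\tau_j|-h_k/2\geq|\tau_k|/4$, and hence
\[
\frac{G_j(\zeta)}{h_j}\leq\frac{2\Im\zeta}{|\zeta-w_j|^2}\leq\frac{48h_k}{\tau_k^2}=\frac{48}{mh_k}.
\]
Thus $G\leq50/h_k$ on $\partial\mathbb D_k$. Outside the discs $G$ is harmonic, and it tends to zero at the real axis and at infinity. The maximum principle gives $\log|\theta|\leq-cG/50$ there.

Since $h_j\leq\frac14$, the point $i$ lies outside the discs and $|i-w_j|^2\leq\frac54$. Therefore $G_j(i)\geq\frac12\log(1+3h_j)\geq h_j$, and $G(i)\geq m$.
\end{proof}

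\begin{proof}[Proof of Proposition \ref{key}]
Suppose that the statement fails for every $J$. We normalize the counterexamples so that $\|f\|_{-d}=1$ and $|\langle f,g\rangle|>\frac14$. The operator $L$ may vary with $J$, but all constants below depend on it only through $K$.

\emph{Step 1: selection of instants.} Fix a finite $r/4$-dense subset $Y$ of $\overline{B(0,R)}$. Fix $0<T_1\leq\min\{T_0,\frac12\}$ so small that the matrix $a$ of Lemma \ref{lens} maps $B(y,r/2)$ into $B(y,3r/4)$ whenever $y\in Y$ and $|t-s|\leq T_1$.

Let $m\geq4$, and take a counterexample with $J$ sufficiently large in terms of $m$. A fixed proportion of its instants lie in one interval of length $T_1$ and satisfy $B(y_j,r)\supset B(y,3r/4)$ for one and the same $y\in Y$. Apply Lemma \ref{lacunary} to these instants. We obtain a base point $s$ and a lacunary family of nonzero numbers $\tau_j=t_j-s$, as long as we wish.

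Let $S_j$ be the matrix $S$ of Lemma \ref{lens} for the pair $(t_j,s)$. The matrices $S_j/\tau_j$ lie in $\mathcal Q$, which is covered by finitely many sets of diameter at most $m^{-1/2}$. By the pigeonhole principle we can keep $m$ instants, relabelled $t_1,\dots,t_m$, and find $Q\in\mathcal Q$ such that
\begin{align}\label{flat}
|\tau_{j+1}|\leq\tfrac12|\tau_j|,\qquad\|S_j-\tau_jQ\|\leq h_j:=|\tau_j|/\sqrt m .
\end{align}
Put $v=U(s)f$ and $v_j=E(-S_j)v$. By \eqref{lensf} and the choice of $T_1$, every $v_j$ vanishes on $B(y,r/2)$. We have $\|v\|_{-d}\leq C$. Lemma \ref{complex} and duality give $\|v_j\|_{-d}\leq C$ as well.

\emph{Step 2: a complex line of Gaussians.} Let $\chi\in C_c^\infty(B(y,r/2))$, and choose $\psi\in C_c^\infty(B(y,r/2))$ equal to one near the support of $\chi$. The function
\[
\theta(\zeta)=\langle E(\zeta Q)\chi,v\rangle
\]
is holomorphic for $\Im\zeta>0$. Since $v=E(S_j)v_j$ and $v_j$ vanishes on the support of $\psi$,
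\[
\theta(\zeta)=\langle(1-\psi)E(\zeta Q-S_j)\chi,v_j\rangle\qquad\text{for every }j.
\]
Let $\mathbb D_j$ be as in Lemma \ref{green}. For $\zeta\in\mathbb D_j$, \eqref{flat} shows that $Z=\zeta Q-S_j$ satisfies $\|Z\|\leq6Kh_j+h_j$ and $\Im Z\geq\frac{h_j}{8K}I$. Lemma \ref{complex} now gives $C_1,c>0$, independent of $m$, with
\[
|\theta(\zeta)|\leq C_1|\zeta+i|^{2d}\quad\text{for }\Im\zeta>0,\qquad|\theta(\zeta)|\leq C_1e^{-c/h_j}\quad\text{for }\zeta\in\mathbb D_j.
\]
Applying Lemma \ref{green} to $C_1^{-1}(\zeta+i)^{-2d}\theta(\zeta)$, we obtain
\begin{align}\label{small}
|\langle E(iQ)\chi,v\rangle|\leq4^dC_1e^{-cm/50}.
\end{align}

\emph{Step 3: the limit.} Write $f^{(m)},v^{(m)},Q^{(m)}$ for the objects just constructed. Along a subsequence $m\to\infty$, the point $y$ is constant, $Q^{(m)}\to Q^\infty\in\mathcal Q$, and $v^{(m)}\to v^\infty$ in $\cH^{-d-1}$. The limit $v^\infty$ is not zero, because
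\[
\tfrac14<|\langle f^{(m)},g\rangle|\leq\|f^{(m)}\|_{-d-1}\leq C\|v^{(m)}\|_{-d-1}.
\]
For fixed $\chi$, the functions $E(iQ^{(m)})\chi$ converge to $E(iQ^\infty)\chi$ in the Schwartz space. So \eqref{small} shows that $E(iQ^\infty)v^\infty$ vanishes on $B(y,r/2)$. This function is the convolution of a tempered distribution with a Gaussian. It is therefore real analytic, and vanishes identically. The symbol of $E(iQ^\infty)$ has no zeros, so $v^\infty=0$, a contradiction.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{iff} for Observability}
Proposition \ref{key} concerns solutions which vanish exactly on some balls. Duality turns it into a decomposition of $g$, which can be tested against any solution. We regard $L^2(O)$ as a subspace of $L^2(\R^d)$.

\begin{lem}\label{dual}
Let $\Lambda$ be a bounded operator from $L^2(\R^d)$ to a Hilbert space, and let $O_1,\dots,O_N\subset\R^d$ be open, possibly empty. Assume that $|\langle f,g\rangle|\leq\eta\|\Lambda f\|$ whenever $U(t_j)f=0$ on $O_j$ for all $j$. Then for every $\varepsilon>0$ we can write
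\begin{align}\label{decomp}
g=\Lambda^*k+\sum_{j=1}^NU(t_j)^*\phi_j+\mathfrak e,\qquad\|k\|\leq\eta,\quad\phi_j\in L^2(O_j),\quad\|\mathfrak e\|<\varepsilon .
\end{align}
If $X_{t_j}(z)+O_j\subset\omega_j$ for all $j$, then for any such decomposition and any solution $u$,
\begin{align}\label{point}
|\langle u_0,W(z)g\rangle|\leq{}&\eta\|\Lambda W(z)^*u_0\|+|\langle u_0,W(z)\mathfrak e\rangle|\\
&+\sum_{j=1}^N|\langle\mathbf 1_{\omega_j}u(t_j),W(\Phi(t_j)z)\phi_j\rangle| .\nonumber
\end{align}
\end{lem}
\begin{proof}
Let $\mathcal V=\sum_jU(t_j)^*L^2(O_j)$. The assumption says that $\Lambda f\mapsto\langle f,g\rangle$ is a well defined functional of norm at most $\eta$ on $\Lambda(\mathcal V^\perp)$. Represent it by a vector $k$ with $\|k\|\leq\eta$. Then $g-\Lambda^*k\in\mathcal V^{\perp\perp}=\overline{\mathcal V}$, which proves \eqref{decomp}.

For \eqref{point}, apply $W(z)$ to \eqref{decomp}, pair with $u_0$ and use \eqref{cov}. The function $W(\Phi(t_j)z)\phi_j$ vanishes outside $X_{t_j}(z)+O_j$, so the indicator may be inserted.
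\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $J$ be given by Proposition \ref{key} for the radii $r/2$ and $R$. Take $\Lambda=(1+\cN)^{-d}$. The eigenvalue $n$ of $\cN$ has multiplicity at most $(n+1)^{d-1}$, so $\|\Lambda\|_{HS}^2\leq\pi^2/6<2$. After rescaling $\gamma$, we may assume that $\mu$ is a probability measure.

Let $\mathcal T\subset[0,T]^J$ be the set of tuples with distinct entries. Integrating in one variable at a time and using \eqref{cond}, we get $\mu^{\otimes J}(I_R(z)^J\cap\mathcal T)\geq\gamma^J$. Choose a compact set $\mathcal T_0\subset\mathcal T$ with $\mu^{\otimes J}(\mathcal T\setminus\mathcal T_0)\leq\gamma^J/2$. Then
\begin{align}\label{many}
\mu^{\otimes J}\big(I_R(z)^J\cap\mathcal T_0\big)\geq\gamma^J/2\qquad\text{for all }z .
\end{align}

Fix a finite $r/2$-dense subset $Y$ of $\overline{B(0,R)}$, and let $\varepsilon>0$. For $\mathbf t\in\mathcal T_0$ and $\mathbf y\in Y^J$, Proposition \ref{key} and Lemma \ref{dual} give a decomposition \eqref{decomp} with $\eta=\frac14$ and $O_j=B(y_j,r/2)$. By strong continuity of $U$, the same $k$ and $\phi_j$ serve for all tuples near $\mathbf t$. Since $\mathcal T_0$ is compact, we may take $k$ and $\phi_j$ to be Borel functions of $(\mathbf t,\mathbf y)$ with finitely many values. In particular $\|\phi_j\|\leq C_\varepsilon$. None of these choices involves $\Gamma$. Put
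\[
\mathcal R(z,\mathbf t)=\sum_{\mathbf y\in Y^J}\Big(|\langle u_0,W(z)\mathfrak e\rangle|^2+J\sum_{j=1}^J|\langle\mathbf 1_{\omega(t_j)}u(t_j),W(\Phi(t_j)z)\phi_j\rangle|^2\Big).
\]

Let $\mathbf t\in I_R(z)^J\cap\mathcal T_0$. By the definition of $I_R(z)$, there is $\mathbf y\in Y^J$ with $X_{t_j}(z)+B(y_j,r/2)\subset\omega(t_j)$ for all $j$. Squaring \eqref{point} gives
\[
|\langle u_0,W(z)g\rangle|^2\leq\tfrac3{16}\|\Lambda W(z)^*u_0\|^2+3\mathcal R(z,\mathbf t).
\]
We average over these $\mathbf t$ and use \eqref{many}. For every $z$ this yields
\[
|\langle u_0,W(z)g\rangle|^2\leq\tfrac3{16}\|\Lambda W(z)^*u_0\|^2+6\gamma^{-J}\int_{\mathcal T_0}\mathcal R(z,\mathbf t)\,d\mu^{\otimes J}(\mathbf t).
\]
Now integrate in $z$. By \eqref{moyal} and the invariance of $dz$,
\[
\|u_0\|^2\leq\tfrac38\|u_0\|^2+6\gamma^{-J}(\#Y)^J\Big(\varepsilon^2\|u_0\|^2+J^2C_\varepsilon^2\int\|u(t)\|^2_{L^2(\omega(t))}\,d\mu(t)\Big).
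\]
Choosing $\varepsilon$ so that $6\gamma^{-J}(\#Y)^J\varepsilon^2\leq\frac18$ proves \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Finite sets are $\mu$-null, so (iii) implies (i) by Theorem \ref{main}. Clearly (i) implies (ii).

Assume (ii), and let $u_0=W(z)g$. By \eqref{cov}, $|u(t,x)|=|U(t)g|(x-X_t(z))$. Also $\int|x|^2|U(t)g|^2dx\leq C_1$ on $[0,T]$. If $R>r$ and $t\notin I_R(z)$, then $\omega(t)$ does not meet $B(X_t(z),R-r)$. Chebyshev's inequality gives
\[
1\leq C\Big(\mu(I_R(z))+\frac{C_1\,\mu([0,T])}{(R-r)^2}\Big),
\]
and (iii) follows for large $R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{snapcor}]
Apply Theorem \ref{main} with $\gamma=1$, the counting measure on the instants, and the closed set $\Gamma=\bigcup_j\{(t_j,x):B(x,r)\subset\omega_j\}$.
\end{proof}

\section{Proof of Theorem \ref{explicit}, Counting the Instants}
For \eqref{osc}, formula \eqref{polar} shows that $\Phi(t)$ is the flow of $\cN$ at time $\varphi(t)$, followed by a lower triangular symplectic matrix with diagonal blocks $\rho I$ and $\rho^{-1}I$. The relation \eqref{cov} determines $U(t)$ up to a phase, so
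\begin{align}\label{modulus}
|U(t)f(x)|=\rho(t)^{-d/2}\,\big|(e^{-i\varphi(t)\cN}f)(x/\rho(t))\big| .
\end{align}
This allows us to replace Proposition \ref{key} by an explicit bound.

Let $\Pi_n$ be the projection onto $\ker(\cN-n)$. In this section we set
\[
\chi=g_\delta/\|g_\delta\|,\qquad\Lambda f=(\langle f,\Pi_{2n}\chi\rangle)_{n\geq0}\in\ell^2 .
\]
Since $\chi$ is even, $\chi=\sum_n\Pi_{2n}\chi$ and $\|\Lambda\|_{HS}=1$.

\begin{lem}\label{add}
Let the $t_j$ be as in Theorem \ref{explicit} and let $\mathbf b\in[0,\infty)^N$. Suppose that $f\in L^2(\R^d)$ and that $U(t_j)f=0$ on $B(0,\rho_j(b_j+\delta))$ for each $j$ with $b_j>0$. Then
\[
|\langle f,g\rangle|\leq\eta_{\mathbf b}\|\Lambda f\|,\qquad\eta_{\mathbf b}=\|g_\delta\|^{-1}e^{-|\mathbf b|^2/2}.
\]
\end{lem}
\begin{proof}
The series $\theta(w)=\sum_nw^n\langle\Pi_{2n}\chi,f\rangle$ converges absolutely on the closed unit disc. We have $|\theta(0)|=\|g_\delta\|\,|\langle f,g\rangle|$, and the mean of $|\theta|^2$ on the unit circle is $\|\Lambda f\|^2$.

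Put $w_j=e^{2i\varphi(t_j)}$ and $f_j=e^{-i\varphi(t_j)\cN}f$. The points $w_j$ are distinct, and $\theta(s^2w_j)=\langle s^{\cN}\chi,f_j\rangle$ for $0<s<1$. By Mehler's formula, the kernel of $s^{\cN}$ is positive and at most
\[
\big(\pi(1-s^2)\big)^{-d/2}\exp\Big(-\frac{1+s}{4(1-s)}|x-y|^2\Big).
\]
If $b_j>0$, then \eqref{modulus} shows that the supports of $\chi$ and $f_j$ are at distance at least $b_j$. Young's inequality gives
\begin{align}\label{radial}
|\theta(s^2w_j)|\leq\|f\|\exp\Big(-\big(\tfrac12+o(1)\big)\,b_j^2\,\frac{1+s^2}{1-s^2}\Big)\qquad\text{as }s\to1 .
\end{align}

The variable $\lambda=(w_j+w)/(w_j-w)$ maps the disc onto the half plane $\Re\lambda>0$. For $0<c<b_j^2/2$, the function $\theta e^{c\lambda}$ is of exponential type in $\lambda$. It is bounded by $\sup|\theta|$ on the imaginary axis, and it is bounded on the positive axis by \eqref{radial}. The Phragm\'en--Lindel\"of theorem, applied in the two quadrants and then in the half plane, shows that it is bounded by $\sup|\theta|$ everywhere. Letting $c\uparrow b_j^2/2$ gives the same bound for $c=b_j^2/2$.

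It follows that
\[
\Theta(w)=\theta(w)\prod_{j=1}^N\exp\Big(\frac{b_j^2}2\,\frac{w_j+w}{w_j-w}\Big)
\]
is bounded in the disc, because the $j$-th factor is bounded away from $w_j$. On the unit circle, $|\Theta|=|\theta|$ except at the points $w_j$. Hence $|\theta(0)|e^{|\mathbf b|^2/2}=|\Theta(0)|\leq\|\Lambda f\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
We first check that \eqref{crit} remains true, for large $n$, when $\ell_j$ is replaced by the finitely valued function $\tilde\ell_j=\min\{n,n^{-2}\lfloor n^2\ell_j\rfloor\}$. The map $y\mapsto\ell_j(X_{t_j}(z)+\sigma\rho_jy)$ is $\sigma$-Lipschitz. If $\ell_j(X_{t_j}(z))\leq n/2$, the $j$-th integrand decreases by at most $2/n+4\sigma^2|y|^2\mathbf 1_{\{\sigma|y|>n/2\}}$, whose integral tends to zero. If $\ell_j(X_{t_j}(z))>n/2$ and $n$ is large, the new integrand is at least $(n/5)^2$ for $\sigma|y|\leq n/4$, and this term alone exceeds the threshold by at least one. Both bounds are uniform in $z$, which proves the claim.

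Fix such an $n$, and put $b_j(z)=\tilde\ell_j(X_{t_j}(z))$. If $b_j(z)>0$, then
\[
X_{t_j}(z)+B\big(0,\rho_j(b_j(z)+\delta)\big)\subset\omega_j .
\]
The linear map $\rho_j^{-1}X_{t_j}$ carries $\nu_{2d}$ to $\nu_d$. So there is $c_0>0$ such that
\begin{align}\label{margin}
\int|\mathbf b(z+\sigma z')|^2\,d\nu_{2d}(z')\geq d\sigma^2-\log\|g_\delta\|^2+2c_0\qquad\text{for all }z .
\end{align}

Let $u_0\neq0$ and $F(z)=\langle u_0,W(z)g\rangle$. For each of the finitely many values $\mathbf b$ of $\mathbf b(z)$, apply Lemmas \ref{add} and \ref{dual} with $O_j=B(0,\rho_j(b_j+\delta))$ if $b_j>0$ and $O_j=\emptyset$ otherwise. Then \eqref{point} gives $|F(z)|\leq\eta_{\mathbf b(z)}\Psi(z)$, where
\begin{align*}
\Psi(z)={}&\|\Lambda W(z)^*u_0\|\\
&+\sum_{\mathbf b}\eta_{\mathbf b}^{-1}\Big(|\langle u_0,W(z)\mathfrak e_{\mathbf b}\rangle|+\sum_j|\langle\mathbf 1_{\omega_j}u(t_j),W(\Phi(t_j)z)\phi_{\mathbf b,j}\rangle|\Big).
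\end{align*}
Given $\varepsilon>0$, we may take the errors $\mathfrak e_{\mathbf b}$ so small that \eqref{moyal} yields
\begin{align}\label{Psi}
\|\Psi\|_{L^2(dz)}\leq(1+\varepsilon)\|u_0\|+C_\varepsilon\sum_j\|u(t_j)\|_{L^2(\omega_j)} .
\end{align}

The Bargmann transform $e^{|z|^2/4}F(z)$ is an entire function of $q-ip$. Thus $\log|F(z)|^2+|z|^2/2$ is subharmonic on $\R^{2d}$. The submean inequality, \eqref{margin} and Jensen's inequality give
\begin{align*}
\log|F(z)|^2&\leq d\sigma^2+\int\log|F(z+\sigma z')|^2\,d\nu_{2d}(z')\\
&\leq-2c_0+\log\int\Psi(z+\sigma z')^2\,d\nu_{2d}(z').
\end{align*}
Exponentiating and integrating in $z$, we get $\|u_0\|\leq e^{-c_0}\|\Psi\|_{L^2(dz)}$. Together with \eqref{Psi}, this proves \eqref{snap} once $e^{-c_0}(1+\varepsilon)<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{count}]
We may assume $\omega\neq\R^d$. All constants here depend only on $d,K,T$. The matrices $\Phi(t)^{\pm1}$ are bounded, so $0<\rho_-\leq\rho\leq\rho_+$ and $\varphi(T)\leq C$. As $\varphi$ is strictly increasing, we can keep at least $N/(1+\varphi(T)/\pi)$ instants whose angles are distinct modulo $\pi$.

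Take $\sigma=R/\rho_-$ and $\delta=r/(2\rho_+)$. The law of $X_{t_j}(z)+\sigma\rho_jy$ under $\nu_d$ has density at least $cR^{-d}$ on $B(X_{t_j}(z),R)$. Moreover $\ell_j(x)\geq\delta$ whenever $B(x,r)\subset\omega$. So each term on the left of \eqref{crit} is at least $c\vartheta r^2$, while the right side is at most $C(R^2+\log(2/r))$.
\end{proof}

\section{Applications and Counterexamples}\label{apps}

\begin{example}[Exterior domains]
Let $\Omega\subset B(0,R_0)$. Take $\Gamma_t=\{|x|\geq R_0+1\}$, $r=1$ and $R=R_0+1$. Then $I_R(z)=[0,T]$ for all $z$. By Theorem \ref{iff}, inequality \eqref{approx} holds with $\eta=0$ for every $u_0\in L^2(\R^d)$, every $T>0$ and every operator satisfying \eqref{K}. The same argument applies to any relatively dense union of balls of a fixed radius.
\end{example}

\begin{example}[Half spaces]
It is noted in \cite{waters} that a half space need not be observable for \eqref{osc}. We show that $\{x_1>0\}$ is observable on $(0,T)$, for Lebesgue measure, if and only if $\varphi(T)>\pi$. For the one dimensional harmonic oscillator this is Theorem 1.4 of \cite{HWW}.

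Take $\Gamma_t=\{x_1\geq1\}$ and $r=1$. The first coordinate of a trajectory is $k\rho(t)\cos(\varphi(t)-\varphi_0)$, with arbitrary $k\geq0$ and $\varphi_0$. If $\varphi(T)>\pi$, the cosine is nonnegative on a set of angles of measure at least $\min\{\pi,\varphi(T)-\pi\}$. Since $\varphi$ is Lipschitz, condition (iii) of Theorem \ref{iff} holds. If $\varphi(T)\leq\pi$, the trajectories with first coordinate $-k\rho\sin\varphi$ violate (iii) as $k\to\infty$.

For the Caldirola--Kanai oscillator, $\kappa_1=e^{-2at}/2$ and $\kappa_2=b^2e^{2at}/2$ with $a,b>0$, we have $\ddot\beta+2a\dot\beta+b^2\beta=0$ and $\beta(0)=0$. The condition becomes $b>a$ and $T>\pi/\sqrt{b^2-a^2}$.
\end{example}

\begin{example}[The number of instants]\label{talbot}
We use the revivals of periodic solutions for $L=-\Delta$. Let $f\neq0$ be smooth, $1$-periodic and supported in $\{\dist(\cdot,\Z)\leq\varepsilon\}$. Let $0\neq\psi\in C_c^\infty(\{1<x_1<2\})$, and put
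\[
\psi_n(x)=2^{-nd/2}\psi(2^{-n}x),\qquad u_{0,n}(x)=f(\lambda_nx_1)\psi_n(x),
\]
where $\lambda_n$ is either a positive constant or $\sqrt n$. The norms $\|u_{0,n}\|$ have a positive limit. By Galilean invariance, for fixed $k\in\Z$ and $t$,
\[
e^{it\Delta}\big(e^{2\pi ik\lambda_nx_1}\psi_n\big)=e^{-4\pi^2ik^2\lambda_n^2t}e^{2\pi ik\lambda_nx_1}\psi_n+o(1)\quad\text{in }L^2 .
\]
The Fourier series of $f$ converges absolutely. Hence $e^{it\Delta}u_{0,n}-u_{0,n}\to0$ along any subsequence on which $\dist(2\pi\lambda_n^2t,\Z)\to0$.

Take $\varepsilon=\frac14$, $\lambda_n=1/(8r)$ and $\omega=\{\dist(x_1,8r\Z)>2r\}$. The data vanish on $\omega$, so \eqref{snap} fails for the instants $[0,T]\cap\frac{32r^2}{\pi}\Z$. There are more than $\pi T/(32r^2)$ of them. On the other hand, Corollary \ref{count} applies with $R=8r$ and $\vartheta=8^{-d}$, and shows that any $Cr^{-2}\log(2/r)$ instants suffice.
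\end{example}

\begin{example}[Large density does not replace the balls]
In the same construction take $\lambda_n=\sqrt n$, and let $\omega$ be the complement of
\[
\bigcup_{n\geq1}\big\{2^n\leq x_1\leq2^{n+1},\ \dist(\sqrt n\,x_1,\Z)\leq\varepsilon\big\}.
\]
This open set fills a proportion at least $1-8\varepsilon$ of every cube $x+[0,1]^d$. Given any $t_1,\dots,t_N$, Dirichlet's theorem provides a sequence $n\to\infty$ along which $\dist(2\pi nt_j,\Z)\to0$ for all $j$. So the free equation is not observable from $\omega$ at any finite set of instants.
\end{example}

\begin{example}[The threshold in Theorem \ref{explicit}]
Let $d=1$, $\kappa_1=\kappa_2=\frac12$ and $T=\pi$, so that $\rho=1$ and $\varphi(t)=t$. Let $\sigma=1$ and $0<\delta\leq\frac12$. The right side of \eqref{crit} is then $\log(1/\delta)+O(1)$.

Enumerate the coprime pairs $(m_j,n_j)=k_j(\cos t_j,\sin t_j)$ with $0\leq t_j<\pi$ and $0<k_j\leq1/\delta$. The unitary operators $e^{i\sqrt{2\pi}x}$ and $e^{i\sqrt{2\pi}D}$ commute, so they have a common sequence $f_l$ of normalized approximate eigenvectors. The operator
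\[
U(t_j)^*e^{i\sqrt{2\pi}k_jx}U(t_j)=e^{i\sqrt{2\pi}(m_jx+n_jD)}
\]
is, up to sign, a product of their powers. Hence the mass of $U(t_j)f_l$ concentrates, as $l\to\infty$, near a coset $\Sigma_j$ of $s_j\Z$, where $s_j=\sqrt{2\pi}/k_j$. Thus \eqref{snap} fails for $\omega_j=\{\dist(\cdot,\Sigma_j)>\delta\}$.

Here $\ell_j=(\dist(\cdot,\Sigma_j)-2\delta)_+$, and the mean of $\ell_j^2$ over a period is $s_j^2/12+O(\delta s_j)$. The $s_j$-periodization of the normal density is $s_j^{-1}+O(1)$. So the $j$-th term of \eqref{crit} is $s_j^2/12+O(\delta s_j+s_j^3)$, uniformly in $z$. The number of $j$ with $k_j\leq k$ is $3k^2/\pi+O(k\log2k)$. Summing by parts, the left side of \eqref{crit} equals
\[
\frac\pi6\sum_jk_j^{-2}+O(1)=\log(1/\delta)+O(1).
\]
Theorem \ref{explicit} therefore becomes false, for every such $\delta$, if a sufficiently large absolute constant is subtracted from the right side of \eqref{crit}.
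\end{example}

\begin{example}[Indefinite kinetic energy]
Let $d=2$ and $L=D_1D_2$. Take $u_{0,n}=n^{-1/2}f(x_1)f(x_2/n)$ with $0\neq f\in C_c^\infty(-1,1)$. Then $\|Lu_{0,n}\|\to0$, so $\|e^{-itL}u_{0,n}-u_{0,n}\|\to0$ uniformly on $[0,T]$. The set $\{|x_1|>1\}$ satisfies condition (iii) of Theorem \ref{iff} but is not observable. Positivity of $A$ therefore cannot be weakened to invertibility.
\end{example}

\section{Conclusions}
Inequality \eqref{snap} is equivalent to the surjectivity of the map $(\phi_j)\mapsto\sum_jU(t_j)^*\phi_j$ from $\bigoplus_jL^2(\omega_j)$ to $L^2(\R^d)$. Under the assumptions of Corollary \ref{snapcor} or Theorem \ref{explicit}, any $L^2$ state can therefore be steered exactly to any other by impulses $u(t_j+)=u(t_j-)+\phi_j$ supported in the sets $\omega_j$.

Our arguments do not give explicit values for the constant $C$, nor for the number $J$ outside the class \eqref{osc}. Theorem \ref{iff} is restricted to unions of balls of a fixed radius, and we do not characterize the general measurable sets which are observable on a time interval.

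\end{document}
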